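\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wQ}{\widehat{Q}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\bJ}{\bar{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Minimax Regret of NPG with an Inexact Critic\\ in Countable State-Space Average-Cost RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Natural Policy Gradient (NPG) in average-cost problems with countably many states and unbounded costs, when the action values come from an inexact critic. Under a Lyapunov drift condition, Murthy, Grosof, Maguluri and Srikant bounded the regret of $T$ iterations by $c'\sqrt T+2\beta T$, where $\beta$ is the critic error averaged over the stationary distribution of an optimal policy. We improve both terms. With $A$ actions, an adaptive version of NPG has regret $2(1-1/A)\beta T+O(1+\sqrt{\beta T})$, which is at most $2\beta T+O(1)$ uniformly in $\beta$. No algorithm has a smaller leading coefficient. If the size of the errors is unknown, a version with no parameters attains the coefficient $2$, which is then optimal. Only the bias of the critic enters the linear term: zero-mean noise of size $\sigma$ costs $\Theta(\sigma\sqrt{T\log A})$. The remaining constants involve a moment of the Lyapunov function that is finite in queueing models. They involve neither the number of states nor a distribution mismatch coefficient. The main tool is a maximal inequality for Poisson's equation.
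\end{abstract}

\section{Introduction}

Scheduling in switches, scaling of cloud servers and matching on ride hailing platforms all lead to Markov decision processes (MDPs) whose state is a vector of queue lengths. Three features make policy optimization in these models hard to analyze:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item The costs and the relative value functions are unbounded.
\item Two stable policies can have queue-length tails that decay at different rates. The ratio of their stationary distributions is then unbounded.
\item A learned critic cannot be accurate at every state. Its errors mix bias with sampling noise, and their size is seldom known.
\end{enumerate}

Murthy, Grosof, Maguluri and Srikant \cite[Theorem 3.1]{MGMS} gave a guarantee for NPG in such models. Suppose that the critic error at state $q$ is at most $\delta(q)$, and that $\E\delta(q)\le\kappa(q)$. With a step size built from $T$, $\delta(q)$ and a Lyapunov function, they proved
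\begin{equation}\label{eq:old}
\sum_{k=1}^T\E(J_{\pi_k}-J_*)\le c'\sqrt T+2\beta T,\qquad \beta=\E_{q\sim d_{\pi^*}}[\kappa(q)].
\end{equation}
Here $J_\pi$ is the average cost of $\pi$, and $d_{\pi^*}$ is the stationary distribution of an optimal policy. The strength of \eqref{eq:old} is that errors count only where an optimal policy goes. We keep this property and determine the best possible dependence on the errors. The contributions are as follows.
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item \textbf{Bounded optimization term:} We replace $c'\sqrt T$ by a constant that depends neither on $T$ nor on the critic. A uniformly chosen iterate therefore has expected gap $O(\beta)$ after $O(1/\beta)$ iterations, where \eqref{eq:old} needs order $1/\beta^2$.
\item \textbf{Optimal linear term:} We lower $2\beta$ to $2(1-1/A)\beta$, where $A$ is the number of actions, and prove a matching lower bound for every $A$. With two actions the error floor is halved.
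\item \textbf{Separation of bias and noise:} The bound \eqref{eq:old} charges zero-mean noise linearly in $T$. We show that its price is of order $\sigma\sqrt{T\log A}$, with absolute constants in both the upper and the lower bound.
\item \textbf{No tuning and fewer assumptions:} The step size uses neither $T$, nor the Lyapunov function, nor a bound on the errors. When no error bound is available we obtain the coefficient $2$, and show that it is then optimal. Irreducibility is not needed.
\end{enumerate}
The constant in (1) is finite when the Lyapunov function has a stationary moment of order above four, as it does in queueing models with linear holding costs. The constant $c'$ needs a second moment. With only that moment we obtain $2\beta T+o(\sqrt T)$ and, by a second method, $4\beta T+O(1)$.

\subsection{Related Work}

NPG is due to Kakade \cite{Kakade}. Its analysis through one experts problem per state goes back to \cite{EKM} and was extended to estimated values in \cite{Politex}. In discounted MDPs it gives the rate $1/\sqrt T$ with errors measured under the comparator's distribution \cite{AKLM}. To our knowledge, \eqref{eq:old} is the best earlier guarantee for inexact NPG with countably many states and unbounded costs. Grosof, Maguluri and Srikant \cite{GMS} obtain the rate $1/\sqrt T$ for an exact critic without uniform stability, a setting that we do not cover. Lu and Chen \cite{LC} study a different question, the sample complexity of model-based learning with countably many states and bounded rewards.

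Faster rates are known for finite ergodic MDPs. Murthy and Srikant \cite{MS} prove the rate $1/T$ for an exact critic. Arda and Eryilmaz \cite{AE} prove linear convergence to the floor $2(\bar\chi+1)\varepsilon_Q$, where $\varepsilon_Q$ bounds the critic error uniformly and $\bar\chi$ bounds $\|d_{\pi^*}/d_{\pi_k}\|_\infty$. Both quantities can be infinite in our setting. Lan \cite{Lan} treats bias and noise separately in finite discounted MDPs, with errors measured uniformly over states.

Our step-size rule is AdaHedge \cite{AdaHedge}. Adaptive rates at each state have been used for policy optimization in \cite{Hao,TCS}. Deriving bounded regret from a second-order bound, by bounding the regret in terms of itself, is a known technique for experts problems with a gap \cite{GSE}, also under corruption \cite{Ito}. We have no gap assumption, and the losses at one state depend on the play at all the others. We close the argument by adapting Garsia's proof of the maximal ergodic theorem \cite{Garsia}. The use of policy-independent bounds on Poisson's equation comes from \cite{MGMS}; we express these bounds through a Lyapunov condition of Hordijk's type \cite{Hordijk}. Proposition~\ref{prop:cons} borrows the idea of making only certified improvements from Weisz et al.\ \cite{CAPI}.

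\section{Model and Preliminaries}

The state space $\cS$ is finite or countably infinite. The action set $\cA$ has $A\ge2$ elements, and $L=\log A$. The kernel is $P(q'|q,a)$ and the cost is $c(q,a)\ge0$. The smallest and largest costs at $q$ are $\underline c(q)$ and $\overline c(q)$. Let $\Pi$ be the set of stationary randomized policies. We write $P_av(q)=\sum_{q'}P(q'|q,a)v(q')$, and $P_\pi$, $c_\pi$ for averages over $a\sim\pi(\cdot|q)$. For a distribution $d$ on $\cS$, put $d[v]=\sum_qd(q)v(q)$. Inner products, norms and variances are taken over actions at a fixed state, which we often omit.

Fix a state $q^*$ and let $\tau=\min\{t\ge1:q_t=q^*\}$. Under the assumptions below, each $\pi\in\Pi$ has a unique stationary distribution $d_\pi$, and the following quantities are finite (Lemma~\ref{lem:w}):
\[
J_\pi=d_\pi[c_\pi],\qquad
Q_\pi(q,a)=\E_\pi\Big[\sum_{t<\tau}(c(q_t,a_t)-J_\pi)\,\Big|\,q_0=q,\ a_0=a\Big],\qquad
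V_\pi=\ip{\pi}{Q_\pi}.
\]
They satisfy Poisson's equation
\begin{equation}\label{eq:poisson}
Q_\pi(q,a)=c(q,a)-J_\pi+P_aV_\pi(q),\qquad V_\pi(q^*)=0.
\end{equation}
With $J_*=\inf_{\pi\in\Pi}J_\pi$, the regret is $R_T=\sum_{k=1}^T\E(J_{\pi_k}-J_*)$.

At iteration $k$ the critic returns $\wQ_k=Q_{\pi_k}+e_k$, where each $e_k(q,a)$ is integrable. Let $\cF_k$ be the information available when $\pi_k$ is chosen. The \emph{error} and the \emph{bias} are
\[
\delta_k(q)=\max_a|e_k(q,a)|,\qquad b_k(q)=\max_a\big|\E[e_k(q,a)\mid\cF_k]\big|.
\]
The errors may depend on the past in any way.

\subsection{Natural Policy Gradient Algorithm}

The update studied in \cite{MGMS} is
\begin{equation}\label{eq:npg}
\pi_{k+1}(a|q)\propto\pi_k(a|q)\exp\big(-\eta_q\wQ_k(q,a)\big).
\end{equation}
From a uniform start, this is $\pi_{k+1}\propto\exp(-\eta_q\sum_{j\le k}\wQ_j)$. We use this cumulative form and let the step size adapt. We also allow a penalty $\rho(q)\|\pi(\cdot|q)\|_2^2$, which spreads probability over actions that the critic cannot tell apart. The weight $\rho(q)\ge0$ is integrable and $\cF_1$-measurable. With $\rho=0$ the algorithm has no parameters.

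\medskip
\noindent\textbf{Algorithm 1 (Adaptive NPG).} Set $\Gamma_0=0$. For $k=1,2,\dots$, at every state $q$:
\begin{enumerate}[leftmargin=*]
\item Set $\eta_k(q)=L/\Gamma_{k-1}(q)$ and $\pi_k(a|q)\propto\exp\big(-\eta_k(q)\sum_{j<k}\ell_j(q,a)\big)$.
\item Obtain $\wQ_k$ and set $\ell_k(q,a)=\wQ_k(q,a)+2\rho(q)\pi_k(a|q)$.
\item Set $\Gamma_k=\Gamma_{k-1}+\ip{\pi_k}{\ell_k}+\eta_k^{-1}\log\ip{\pi_k}{e^{-\eta_k\ell_k}}$.
\end{enumerate}
While $\Gamma_{k-1}(q)=0$, all earlier losses at $q$ are constant across actions. In that case $\pi_k(\cdot|q)$ is uniform, and the last term in line 3 is read as $-\min_a\ell_k(q,a)$.

\medskip
The analysis rests on two assumptions.

\begin{assumption}\label{as:drift}
There are $f:\cS\to[0,\infty)$ and $\epsilon,g>0$ such that $P_af^2(q)-f^2(q)\le-\epsilon\,\overline c(q)+g$ for all $q$ and $a$.
\end{assumption}

\begin{assumption}\label{as:return}
Let $B=\{q:\underline c(q)\le2g/\epsilon\}$. There are an integer $T_B\ge1$ and $p_B>0$ such that $\mathbb P_\pi(\tau\le T_B\mid q_0=q)\ge p_B$ for all $q\in B$ and $\pi\in\Pi$.
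\end{assumption}

Both follow from Assumptions 2.1--2.3 of \cite{MGMS}, with any $q^*\in B$. Throughout, we put
\[
\bJ=\frac g\epsilon,\qquad W(q)=\frac3\epsilon f^2(q)+\frac{4\bJ\,T_B}{p_B}.
\]

\section{Main Result and Discussion}

We first state the general bound, then its form in the error model of \cite{MGMS}, and then the lower bounds.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:drift} and~\ref{as:return} hold, and run Algorithm 1. Let $\pi\in\Pi$ be any policy such that $d=d_\pi$ satisfies $d[f^2]<\infty$. Define, state by state,
\[
\psi_k=2\Big(1-\frac1A\Big)\rho+2(b_k-\rho)_+,\qquad
N_T=\Big(\sum_{k\le T}(\delta_k+\rho)^2\Big)^{1/2},\qquad
M_T=\max_{k\le T}(\delta_k+\rho),
\]
and set
\[
\cE_T=T(J_\pi-J_*)+\E\,d\Big[\sum_{k\le T}\psi_k+2\sqrt L\,N_T+9LM_T\Big].
\]
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item If $\Lambda:=\int_0^\infty\sqrt{d(W>x)}\,dx$ is finite, then for every $T$,
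\[
R_T\le\cE_T+\sqrt{C\,\cE_T}+C,\qquad\text{where } C=43L\Lambda^2/\bJ.
\]
\item In all cases, $R_T\le(1+\theta)\cE_T+o(\sqrt T)$ for each fixed $\theta\in(0,1]$. The last term depends neither on the critic nor on $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:outline} for the plan and Appendices~\ref{app:1}--\ref{app:4} for the details.
\end{proof}

The policy $\pi$ is arbitrary, so the critic only needs to be accurate along some nearly optimal policy. For the rest of this section we suppose, as in \cite{MGMS}, that an optimal policy $\pi^*$ exists. We take $d=d_{\pi^*}$ and assume $d[f^2]<\infty$.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:drift} and~\ref{as:return} hold, and let $\Lambda<\infty$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item Suppose $\delta_k\le\delta$ for all $k$ and $\E\delta\le\kappa$, and let $\beta=d[\kappa]$. If $\delta$ is known, as it is in \eqref{eq:old}, then the choice $\rho=\delta$ gives
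\begin{equation}\label{eq:new}
R_T\le2\Big(1-\frac1A\Big)\beta T+2\sqrt{C\beta T}+2C\ \le\ 2\beta T+\Big(2+\frac A2\Big)C.
\end{equation}
\item If $\delta$ is unknown, the choice $\rho=0$ gives $R_T\le2\beta T+2\sqrt{C\beta T}+2C$.
\item Suppose $b_k\le b$ and $\delta_k\le s$ for fixed functions $b\le s$, and let $\sigma=d[s]$. For $T\ge L$ and $\theta\in(0,1]$,
\[
R_T\le(1+\theta)\big(\gamma\,d[b]\,T+22\,\sigma\sqrt{LT}\big)+2C/\theta,
\]
where $\gamma=2(1-1/A)$ if $\rho=b$, and $\gamma=2$ if $\rho=0$.
\end{enumerate}
If $\Lambda=\infty$, the choice in (a) still gives $R_T\le2\beta T+o(\sqrt T)$, uniformly in $\beta$.
\end{corollary}

The proof is in Appendix~\ref{app:4}. The next theorem shows that the dependence on the critic is optimal. In it, an \emph{algorithm} is any randomized rule that chooses $\pi_k$ from $\wQ_1,\dots,\wQ_{k-1}$. It may know $T$ and the kernel, but it sees the costs only through the critic.

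\begin{theorem}\label{thm:lower}
Let $A\ge2$, $\beta\in(0,1/4]$ and $\sigma\in(0,1]$. There is a family of MDPs that satisfy the assumptions of \cite{MGMS}, all with $\bJ=1$ and $\Lambda=8$, for which the following hold.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item For every algorithm and every $T$, some MDP and some critic with a known error bound $\delta$ satisfy $d[\delta]=\beta$ and $R_T\ge2(1-1/A)\beta T$.
\item Suppose an algorithm is not given $\delta$, and has regret $o(T)$ whenever the critic is exact. For every $\gamma<2$, some MDP and some critic satisfy $d[\delta]=\beta$ and $\liminf_TR_T/T\ge\gamma\beta$.
\item For every algorithm and every $T\ge L$, some MDP and some unbiased critic with $\delta_k\le s$ satisfy $d[s]=\sigma$ and $R_T\ge\sigma\sqrt{LT}/46$.
\item For $A=2$, the algorithm of \cite{MGMS} with a uniform start and an exact critic has $R_T=\Omega(\sqrt T)$ on some MDP.
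\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:two}. We do not claim that $C$, or the middle term of \eqref{eq:new}, is optimal.

\subsection{Discussion on Assumptions}

\subsubsection{Queueing systems}

Markov's inequality gives $\Lambda\le\frac p{p-2}\,d[W^p]^{1/p}$ for every $p>2$. So any moment of $f$ of order above four makes $\Lambda$ finite. The following standard estimate, in the style of Hajek \cite{Hajek}, supplies all moments.

\begin{lemma}\label{lem:mom}
In addition to Assumptions~\ref{as:drift} and~\ref{as:return}, suppose that $f$ changes by at most $D>0$ in one transition, and that $\overline c\ge\lambda f$ wherever $f\ge f_0$, for some $\lambda>0$. Then $\sup_\pi d_\pi[e^{\vartheta f}]\le K$, where $\vartheta>0$ and $K<\infty$ depend only on $\epsilon,g,D,\lambda,f_0$.
\end{lemma}

The lemma applies when arrivals and services are bounded, the cost is at least the total queue length, and $f$ is a norm of the queue-length vector. The switch with soft MaxWeight thresholding in \cite{MGMS} is an example. The constant $C$ is then bounded in terms of $A,T_B,p_B$ and the constants of the lemma.

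Lemma A.2 of \cite{MGMS} states an exponential moment for $f$ without a growth condition on the cost, and its conclusion implies $\Lambda<\infty$. We do not rely on it, because some growth condition is needed. Consider the nearest-neighbor walk on $\{0,1,\dots\}$ that moves up with probability $\frac12$ for $q\le1$ and $\frac12-\frac3{4q}$ for $q\ge2$, and otherwise moves to $(q-1)_+$. It meets the assumptions of \cite{MGMS} with $f(q)=q$, $c=3\cdot\one_{\{q\ge2\}}$ and $\epsilon=g=1$. But $d(q)\asymp q^{-3}$, so $d[f^2]$ and $c'$ are infinite.

\subsubsection{Systems with only a second moment}

If $\delta$ is known, a bounded additive term is available whenever $c'$ is finite, at the price of a factor two in the floor.

\begin{proposition}\label{prop:cons}
In the setting of Corollary~\ref{cor:main}(a), with $\Lambda=\infty$ allowed, let $\pi_{k+1}(\cdot|q)$ minimize $\ip{p}{\wQ_k}+\delta(q)\|p-\pi_k\|_1$ over distributions $p$ on $\cA$. Then $J_{\pi_k}$ is nonincreasing and $R_T\le4\beta T+3d[W]$. Hence $\E J_{\pi_T}-J_*\le4\beta+3d[W]/T$.
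\end{proposition}

\subsubsection{Step sizes that are constant in time}

The update \eqref{eq:npg} itself has a bounded additive term, once the factor $1/\sqrt T$ in its step size is replaced by a factor that depends on the state.

\begin{proposition}\label{prop:fixed}
In the setting of Corollary~\ref{cor:main}(a), let $\theta\in(0,\frac12]$, and let $\nu>0$ satisfy $\sum_q\nu(q)\le1$. Run \eqref{eq:npg} from the uniform policy with $\eta_q=\theta\big(\delta(q)+\frac{4W(q)^2}{\bJ\nu(q)}\big)^{-1}$. Then
\[
R_T\le\frac{1+\theta}{1-\theta}\,2\beta T+\frac{L}{\theta(1-\theta)}\Big(\beta+\frac4{\bJ}\,d[W^2/\nu]\Big).
\]
\end{proposition}

For the queueing systems above, the choice $\nu(q)=\prod_i\frac1{(q_i+1)(q_i+2)}$ makes $d[W^2/\nu]$ a finite polynomial moment. The three statements of this subsection are proved in Appendix~\ref{app:5}.

\section{Proof Outline and Key Insights}\label{sec:outline}

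Write $Q_k,V_k,J_k$ for $Q_{\pi_k},V_{\pi_k},J_{\pi_k}$. Let $V_*$ be the optimal relative value function, constructed in Lemma~\ref{lem:vstar}. The proof relates three functions of the state:
\[
r=\E\sum_{k\le T}\ip{\pi_k-\pi}{Q_k},\qquad
\Sigma=\E\sum_{k\le T}\Var_{\pi_k}(Q_k),\qquad
U=\E\sum_{k\le T}(V_k-V_*).
\]
They are the local regret, the accumulated variance of the true action values, and the accumulated loss of value.

\medskip\noindent\textbf{Step 1 (Second-order weighted averaging):} At each state, $r$ is at most $2\sqrt{L\Sigma}+9LW$ plus terms caused by the critic. The bias costs $2b_k(1-\pi_k(a))$ against a comparator action $a$. The penalty equalizes this cost over $a$, which produces the factor $1-1/A$. At this point the crude bound $\Sigma\le TW^2$ would give a $\sqrt T$ term, as in \eqref{eq:old}.

\medskip\noindent\textbf{Step 2 (Variance bounds):} No action value lies far below $V_*$. A policy whose action values have a large variance must therefore be losing value. We prove
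\[
\Sigma\le2W^2Z/\bJ,\qquad Z:=R_T+\bJ\,U/w,
\]
where $w\le W$ is a Lyapunov function for the return to $q^*$.

\medskip\noindent\textbf{Step 3 (A maximal inequality):} The function $U$ solves a Poisson equation under the comparator $\pi$, driven by $r$. Its mean under $d$ need not be comparable to the mean of the driving term, since regret at one state affects every state that precedes it in an excursion. A tail bound does hold. If $X$ is the mean of our upper bound on the driving term, then $R_T\le X$ and $d(Z>z)\le X/z$ for all $z>0$.

\medskip\noindent\textbf{Step 4 (Closing the loop):} Only $\sqrt Z$ enters the regret, and the tail bound suffices to integrate a square root. This gives $X\le\cE_T+O(1)+O(\sqrt X)$, which we solve for $X$.

\medskip
The argument never uses monotone improvement of the iterates, and it averages only with respect to $d$. This is why it tolerates large errors at states that the comparator rarely visits.

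\section{Examples}

\subsection{A Two-State System}\label{sec:two}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cS=\{0,1\}$ and $q^*=0$. The next state is uniform, whatever the state and action. Let $c(0,\cdot)=0$ and $c(1,\cdot)\in[0,1]^{\cA}$. All assumptions hold with $f=0$, $\epsilon=g=T_B=1$ and $p_B=\frac12$, so $W=\Lambda=8$. Solving \eqref{eq:poisson} gives $J_\pi=c_\pi(1)/2$ and $Q_\pi=c$ for every $\pi$. Each critic below is exact at state $0$, so we describe only state $1$.

(a) Let $c(1,a)=4\beta\one_{\{a\ne a^*\}}$, and let the critic report $2\beta$ for every action. Then $\delta(1)=2\beta$. The law of $\pi_k$ does not depend on $a^*$, and $J_k-J_*=2\beta(1-\pi_k(a^*|1))$. Average over $a^*$.

(b) Fix an action $a_1$ and $x\in(0,2\beta]$. Let the critic report $2\beta$ for $a_1$ and $2\beta+x$ for all other actions. These reports are exact for one MDP in the family, so $T^{-1}\sum_k\E\pi_k(a_1|1)\to1$. The same reports have error $2\beta$ when the true costs are $4\beta$ for $a_1$ and $x$ otherwise. In that MDP, $R_T/T\to2\beta-x/2$. Take $x$ small.

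(c) Let $x=\sqrt{L/(8T)}$ and $c(1,a)=\sigma x\one_{\{a\ne a^*\}}$. The critic reports $\sigma(x+\zeta_{k,a})$. The signs $\zeta_{k,a}\in\{\pm1\}$ are independent, with mean $-x$ if $a=a^*$ and mean $0$ otherwise. This critic is unbiased, and $s(1)=2\sigma$ bounds its error.

Let $\E_a$ refer to the case $a^*=a$, and $\E_0$ to fair signs. The likelihood ratio is $\Phi_a=\prod_{k\le T}(1-x\zeta_{k,a})$, and
\[
\E_0(\Phi_a-1)^2=(1+x^2)^T-1\le A^{1/8}-1\le A/8.
\]
By the Cauchy--Schwarz inequality and $\|\pi_k\|_2\le1$,
\[
\frac1A\sum_a\E_a\pi_k(a|1)=\frac1A+\frac1A\E_0\ip{\pi_k}{\Phi-1}\le\frac1A+\frac1{\sqrt8}<\frac78.
\]
So for some $a^*$ we have $R_T\ge T\sigma x/16\ge\sigma\sqrt{LT}/46$.

(d) Take the costs $0$ and $1$. The step size of \cite{MGMS} is $\eta=\Theta(T^{-1/2})$. After $k\le1/\eta$ updates, the costly action still has probability $1/(1+e^{\eta k})\ge1/4$.
\end{proof}

\subsection{Greedy Updates}

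Large steps give fast rates for an exact critic. In the present error model the greedy limit fails, through the familiar oscillation of approximate policy iteration \cite{BT}. At state $q^*=0$, let action 1 stay and action 2 move to state $1$, both at no cost. At state $1$, both actions return to $0$, at costs $0$ and $1$ respectively.

The policy ``always 1'' is optimal, stays at $0$, and has equal action values there. An error $\beta$ at state $0$ and an error $1$ at state $1$ make ``always 2'' greedy. That policy has average cost $\frac12$, and its exact action values make ``always 1'' greedy again. The regret is thus about $T/4$ for every $\beta>0$. Corollary~\ref{cor:main} applies to this example with an absolute constant $C$.

\subsection{Key Takeaways}
\begin{itemize}[leftmargin=*]
\item The $\sqrt T$ term in \eqref{eq:old} is caused by the step size. It can be removed without raising the error floor.
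\item The optimal floor is $2(1-1/A)\beta$ when the error bound is known, and $2\beta$ when it is not.
\item To leading order, critic errors cost no more in a stable queueing network than in a two-state MDP.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Proof of Step 1}\label{app:1}

At each state, Algorithm 1 runs AdaHedge on the losses $\ell_k$. We use the following bound \cite[Theorem 6]{AdaHedge}. It holds for arbitrary real loss vectors, since the weights of AdaHedge are invariant under rescaling of the losses and under translation in each round:
\begin{equation}\label{eq:ah}
\sum_{k\le T}\ip{\pi_k}{\ell_k}-\min_a\sum_{k\le T}\ell_k(a)\le
2\sqrt{L\sum_{k\le T}\Var_{\pi_k}(\ell_k)}+\Big(\frac43L+2\Big)\max_{k\le T}\max_{a,a'}\big(\ell_k(a)-\ell_k(a')\big).
\end{equation}
We also use the bound $|Q_k|\le W$ from Lemma~\ref{lem:w} below.

\begin{lemma}\label{lem:local}
At every state, $r\le\E\big[\sum_{k\le T}\psi_k+2\sqrt LN_T+9LM_T\big]+9LW+2\sqrt{L\Sigma}$.
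\end{lemma}
\begin{proof}
The entries of $\ell_k-Q_k=e_k+2\rho\pi_k$ lie in an interval of length $2(\delta_k+\rho)$. Their standard deviation under $\pi_k$ is therefore at most $\delta_k+\rho$. The range of $\ell_k$ is at most $2(W+M_T)$, and $2(\frac43L+2)\le9L$ because $L\ge\log2$. By \eqref{eq:ah} and Minkowski's inequality,
\begin{equation}\label{eq:path}
\sum_k\ip{\pi_k-\pi}{\ell_k}\le2\sqrt{L\sum_k\Var_{\pi_k}(Q_k)}+2\sqrt LN_T+9L(W+M_T).
\end{equation}
Let $\one_a$ be the point mass at $a$. Since $\|\pi_k-\one_a\|_1=2(1-\pi_k(a))$ and $\|\pi_k\|_2^2\ge1/A$,
\begin{align*}
\E\big[\ip{\pi_k-\one_a}{Q_k-\ell_k}\,\big|\,\cF_k\big]
&\le2b_k(1-\pi_k(a))-2\rho\big(\|\pi_k\|_2^2-\pi_k(a)\big)\\
&=2(b_k-\rho)(1-\pi_k(a))+2\rho\big(1-\|\pi_k\|_2^2\big)\le\psi_k.
\end{align*}
Average this over $a\sim\pi$, sum over $k$, and take expectations. Adding the expectation of \eqref{eq:path} and applying Jensen's inequality to the square root gives the claim.
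\end{proof}

\subsection{Proof of Step 2}\label{app:2}

Let $\tP_av(q)=\sum_{q'\ne q^*}P(q'|q,a)v(q')$, and define $\tP_\pi$ likewise. A \emph{strategy} is any randomized rule for choosing actions that may depend on the history.

\begin{lemma}\label{lem:w}
There is a function $w$ with $\bJ\le w\le W$ such that
\begin{equation}\label{eq:w}
\bJ+\overline c+\tP_aw\le w\qquad\text{for all }a.
\end{equation}
Under every strategy,
\begin{equation}\label{eq:cycle}
\E_q\sum_{t<\tau}\big(\bJ+c(q_t,a_t)\big)\le w(q).
\end{equation}
Every $\pi\in\Pi$ has a unique stationary distribution and satisfies \eqref{eq:poisson}. Moreover $0\le J_\pi\le\bJ$, $|Q_\pi|\le w$ and $V_\pi\ge-\bJ T_B/p_B$.
\end{lemma}
\begin{proof}
Fix $\pi\in\Pi$ and an initial state. Let $t_1\ge0$ be the first time in $B$. Let $t_{j+1}$ be the first time in $B$ that is at least $t_j+T_B$. Assumption~\ref{as:return} and the strong Markov property give $\mathbb P(t_j<\tau)\le(1-p_B)^{j-1}$. Every visit to $B$ lies in some window $[t_j,t_j+T_B)$, so
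\begin{equation}\label{eq:visits}
\E_\pi\sum_{t<\tau}\one_B(q_t)\le T_B/p_B.
\end{equation}

For $\xi\in(0,1)$, let $u_\xi(q)$ be the supremum of $\E_q\sum_{t<\tau}\xi^t\one_B(q_t)$ over strategies. This is a discounted problem with bounded rewards and finitely many actions. Hence $u_\xi=\one_B+\xi\max_a\tP_au_\xi$, and a stationary policy attains $u_\xi$ \cite[Section 6.2]{Puterman}. By \eqref{eq:visits}, $u_\xi\le T_B/p_B$. The increasing limit $u=\lim_{\xi\uparrow1}u_\xi$ satisfies $\one_B+\tP_au\le u\le T_B/p_B$.

Since $\overline c>2\bJ$ outside $B$, Assumption~\ref{as:drift} gives
\[
\tfrac3\epsilon(P_af^2-f^2)\le-3\overline c+3\bJ\le-\overline c-\bJ+4\bJ\one_B.
\]
Thus $w=\frac3\epsilon f^2+4\bJ u$ satisfies \eqref{eq:w} and $\bJ\le w\le W$. Iterating \eqref{eq:w} gives \eqref{eq:cycle}.

In particular $\E_q\tau\le w(q)/\bJ$ for every $q$. So each $\pi\in\Pi$ has a unique stationary distribution, namely $d_\pi(q)=\E_{q^*}\sum_{t<\tau}\one_{\{q_t=q\}}/\E_{q^*}\tau$. This formula gives $V_\pi(q^*)=0$, and conditioning on the first transition gives \eqref{eq:poisson}. Summing the drift inequality gives $\epsilon\sum_{t<n}\E\,\overline c(q_t)\le f^2(q_0)+gn$. Hence $J_\pi\le\bJ$, by the ergodic theorem and Fatou's lemma. Now $|Q_\pi|\le w$ follows from \eqref{eq:cycle}. Finally, $c-J_\pi\ge-\bJ\one_B$, so \eqref{eq:visits} gives the lower bound on $V_\pi$.
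\end{proof}

\begin{lemma}\label{lem:vstar}
Let $V_*(q)$ be the infimum of $\E_q\sum_{t<\tau}(c(q_t,a_t)-J_*)$ over strategies. Then $|V_*|\le w$ and $V_*(q^*)=0$. For all $q$, $a$ and $\pi'\in\Pi$,
\begin{align}
V_*(q)&\le c(q,a)-J_*+P_aV_*(q),\label{eq:bell}\\
V_*(q)&\le Q_{\pi'}(q,a)+(J_{\pi'}-J_*)\,w(q)/\bJ.\label{eq:floor}
\end{align}
\end{lemma}
\begin{proof}
The bound $|V_*|\le w$ follows from \eqref{eq:cycle}. The strategy that plays $a$ and then follows $\pi'$ has value $Q_{\pi'}(q,a)+(J_{\pi'}-J_*)\E\tau$, which proves \eqref{eq:floor}. At $q^*$, average \eqref{eq:floor} over $a\sim\pi'$ and take the infimum over $\pi'$. This gives $V_*(q^*)\le0$.

For the reverse inequality we use the usual occupation measure argument. Given a strategy, set $\mu(q,a)=\E_{q^*}\sum_{t<\tau}\one_{\{q_t=q,a_t=a\}}$. Its total mass $\E\tau$ is finite. Since $q_0=q_\tau$,
\[
\sum_{q,a}\mu(q,a)P(q'|q,a)=\sum_a\mu(q',a)\qquad\text{for all }q'.
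\]
Let $\pi'(\cdot|q)$ be proportional to $\mu(q,\cdot)$, and arbitrary where this vanishes. The normalized state marginal of $\mu$ is stationary for $\pi'$, so it equals $d_{\pi'}$. The value of the strategy is therefore $(J_{\pi'}-J_*)\E\tau\ge0$. Hence $V_*(q^*)=0$.

Finally, play $a$ and then follow a strategy that is within $\xi>0$ of the infimum at the next state. Letting $\xi\downarrow0$ gives \eqref{eq:bell} with $\tP_aV_*$ on the right, and $\tP_aV_*=P_aV_*$.
\end{proof}

\begin{lemma}\label{lem:var}
For any sequence of random policies in $\Pi$, the function $Z=R_T+\bJ U/w$ is nonnegative, and
\[
\Sigma\le W^2\min\{T,\ 2Z/\bJ\}.
\]
\end{lemma}
\begin{proof}
The bound $\Sigma\le TW^2$ follows from $|Q_k|\le W$. By \eqref{eq:floor}, the entries of $Q_k$ lie in $[m_k,w]$, where $m_k=V_*-(J_k-J_*)w/\bJ$. Their mean under $\pi_k$ is $V_k$. Expanding $\ip{\pi_k}{(w-Q_k)(Q_k-m_k)}\ge0$ gives the Bhatia--Davis bound
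\[
\Var_{\pi_k}(Q_k)\le(w-V_k)(V_k-m_k)\le2w(V_k-m_k).
\]
Both remaining claims follow, because $0\le\E\sum_k(V_k-m_k)=wZ/\bJ$ and $w\le W$.
\end{proof}

\subsection{Proof of Step 3}\label{app:3}

\begin{lemma}\label{lem:max}
Consider any sequence of random policies in $\Pi$, and a comparator $\pi$ such that $d=d_\pi$ has $d[W]<\infty$. Suppose $r\le h$, where $h\ge0$ and $d[h]<\infty$. Put $X=T(J_\pi-J_*)+d[h]$. Then
\[
R_T\le X\qquad\text{and}\qquad d(Z>z)\le X/z\quad\text{for all }z>0.
\]
\end{lemma}
\begin{proof}
Let $\alpha=c_\pi-J_*+P_\pi V_*-V_*$. By \eqref{eq:bell}, $\alpha\ge0$. Since $V_*$ is $d$-integrable, $d[\alpha]=J_\pi-J_*$. By \eqref{eq:poisson},
\begin{equation}\label{eq:pd}
\ip{\pi_k-\pi}{Q_k}+\alpha=(V_k-V_*)-P_\pi(V_k-V_*)+J_k-J_*.
\end{equation}
Put $H=h+T\alpha\ge0$, so that $d[H]=X$. Summing \eqref{eq:pd} and taking expectations gives
\begin{equation}\label{eq:U}
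U-P_\pi U+R_T\le H.
\end{equation}
As $|U|\le2TW$, we may integrate \eqref{eq:U} against $d$, and we obtain $R_T\le X$. This also proves the tail bound for $z\le R_T$.

Now let $z>R_T$. Put $y=(z-R_T)/\bJ>0$ and $\phi=(U-yw)_+$. Then $\phi$ is $d$-integrable and $\{\phi>0\}=\{Z>z\}$. Since $U(q^*)=0$, we have $P_\pi U=\tP_\pi U$. By \eqref{eq:w}, $w\ge\bJ+\tP_\pi w$. Together with \eqref{eq:U}, these facts give
\[
U-yw\le H-R_T-y\bJ+\tP_\pi(U-yw)\le H-z+P_\pi\phi.
\]
Use this where $\phi>0$, and use $P_\pi\phi\ge0$ elsewhere. At every state we get
\[
\phi\le(H-z)\one_{\{Z>z\}}+P_\pi\phi.
\]
Integrate against $d$ and cancel $d[P_\pi\phi]=d[\phi]$. The result is $z\,d(Z>z)\le d[H]=X$.
\end{proof}

\subsection{Proof of the Main Theorem (Step 4)}\label{app:4}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\cE_T<\infty$. Let $h$ be the right-hand side of Lemma~\ref{lem:local}. It is nonnegative, and it is $d$-integrable because $\Sigma\le TW^2$. So Lemma~\ref{lem:max} applies with
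\[
X=\cE_T+9L\,d[W]+2\sqrt L\,d[\sqrt\Sigma]<\infty.
\]
For any set $F\subseteq\cS$, the tail bound gives Kolmogorov's inequality
\[
d[\one_F\sqrt Z]=\int_0^\infty d\big(F\cap\{Z>t^2\}\big)\,dt\le\int_0^\infty\min\{d(F),X/t^2\}\,dt=2\sqrt{X\,d(F)}.
\]
Fix $n\in(0,\infty]$ such that $\Lambda_n:=\int_0^n\sqrt{d(W>x)}\,dx$ is finite. Take $F=\{W>x\}$ and integrate over $x\in(0,n)$. This gives $d[\min(W,n)\sqrt Z]\le2\Lambda_n\sqrt X$. By Lemma~\ref{lem:var},
\[
\sqrt\Sigma\le(W-n)_+\sqrt T+\min(W,n)\sqrt{2Z/\bJ}.
\]
Consequently $X\le Y_n+\sqrt{C_nX}$, where
\[
Y_n=\cE_T+9L\,d[W]+2\sqrt{LT}\,d[(W-n)_+],\qquad C_n=32L\Lambda_n^2/\bJ.
\]
Solving the quadratic inequality gives $\sqrt X\le\sqrt{C_n}+\sqrt{Y_n}$. Hence
\begin{equation}\label{eq:final}
R_T\le X\le Y_n+\sqrt{C_nY_n}+C_n.
\end{equation}

(a) Take $n=\infty$. Since $W\ge4\bJ$, we have $4\bJ\le d[W]\le\Lambda$. Thus $Y_\infty\le\cE_T+\frac94L\Lambda^2/\bJ$. Substitute this in \eqref{eq:final} and use $\frac94+\sqrt{72}+32<43$.

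(b) By \eqref{eq:final}, $R_T\le(1+\theta)Y_n+2C_n/\theta$. Take $n=T^{1/8}$. Then $C_n=O(T^{1/4})$ because $\Lambda_n\le n$, and $d[(W-n)_+]\to0$ because $d[W]<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $\pi=\pi^*$. Let $\gamma=2(1-1/A)$ in (a) and $\gamma=2$ in (b), so that $1\le\gamma\le2$. In (a) we have $b_k\le\delta=\rho$. In (b) we have $\E b_k\le\E\delta_k\le\kappa$. In both cases $\delta_k+\rho\le2\delta$, so
\begin{equation}\label{eq:E}
\cE_T\le\gamma\beta T+4\beta\sqrt{LT}+18L\beta.
\end{equation}
Since $R_T\le\bJ T$, we may assume $\beta\le\bJ$. As $\Lambda\ge4\bJ$, this gives $L\beta\le C/688$. Then \eqref{eq:E} implies $\cE_T\le(\sqrt{\gamma\beta T}+\sqrt C/6)^2$, and Theorem~\ref{thm:main}(a) gives
\[
R_T\le\gamma\beta T+\tfrac43\sqrt{\gamma C\beta T}+\tfrac{43}{36}C\le\gamma\beta T+2\sqrt{C\beta T}+2C.
\]
The second inequality in \eqref{eq:new} follows from $2\sqrt{C\beta T}\le2\beta T/A+AC/2$.

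In (c), $\delta_k+\rho\le2s$. Hence $\cE_T\le\gamma d[b]T+4\sigma\sqrt{LT}+18L\sigma$, and $L\le\sqrt{LT}$. Now use $\sqrt{C\cE_T}\le\theta\cE_T+C/(4\theta)$.

For the last claim, apply Theorem~\ref{thm:main}(b) and \eqref{eq:E} with $\theta=1/(2A)$. We have $(1+\theta)\gamma\le2-1/A$ and $8\beta\sqrt{LT}\le\beta T/A+16AL\beta$. As before, we may assume $\beta\le\bJ$.
\end{proof}

\subsection{Proofs for the Discussion on Assumptions}\label{app:5}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $m=\epsilon\lambda/4$ and $f_1=\max\{f_0,2g/(\epsilon\lambda)\}$. Wherever $f\ge f_1$,
\[
P_af-f\le\frac{P_af^2-f^2}{2f}\le-m.
\]
Take $\vartheta=\min\{1/D,\ m/(2D^2)\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, at every state
\[
P_ae^{\vartheta f}\le e^{-\vartheta m/2}e^{\vartheta f}+e^{\vartheta(f_1+D)}.
\]
Iterate, average over time and apply Fatou's lemma. This gives $d_\pi[e^{\vartheta f}]\le e^{\vartheta(f_1+D)}/(1-e^{-\vartheta m/2})$.
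\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Let $y_k=\ip{\pi_k-\pi_{k+1}}{Q_k}$. For every distribution $p$ on $\cA$, the choice of $\pi_{k+1}$ gives
\[
y_k\ge\ip{\pi_k-\pi_{k+1}}{\wQ_k}-\delta\|\pi_k-\pi_{k+1}\|_1\ge\ip{\pi_k-p}{\wQ_k}-\delta\|\pi_k-p\|_1.
\]
Taking $p=\pi_k$ shows $y_k\ge0$. Taking $p=\pi^*$ shows $y_k\ge\ip{\pi_k-\pi^*}{Q_k}-4\delta$.

By \eqref{eq:poisson},
\[
V_k-V_{k+1}=y_k-(J_k-J_{k+1})+\tP_{\pi_{k+1}}(V_k-V_{k+1}).
\]
Iterate this identity $n$ times. We have $\tP^n_{\pi_{k+1}}V_{k+1}\to0$, by \eqref{eq:cycle} and dominated convergence. Also $\liminf_n\tP^n_{\pi_{k+1}}V_k\ge0$, because $V_k$ is bounded below and $\tau<\infty$ almost surely. Therefore
\[
V_k(q)-V_{k+1}(q)\ge y_k(q)-(J_k-J_{k+1})\,\E_{\pi_{k+1}}[\tau\mid q_0=q].
\]
At $q=q^*$ this gives $J_k\ge J_{k+1}$. Hence $y_k\le V_k-V_{k+1}+(J_k-J_{k+1})w/\bJ$, and summing gives $\sum_{k\le T}y_k\le3w$. Integrating \eqref{eq:pd} with $\pi=\pi^*$ gives $J_k-J_*\le d[y_k]+4d[\delta]$. Sum over $k$ and take expectations.
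\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
We may assume that the stated bound is finite, so $d[\delta]<\infty$ almost surely. Fix such a sample path. Define $r,\Sigma,U,Z$ and the regret for the resulting deterministic sequence of policies.

The range of $\eta\wQ_k$ is at most $2\eta(W+\delta)\le1$. Therefore
\[
\log\ip{\pi_k}{e^{-\eta\wQ_k}}\le-\eta\ip{\pi_k}{\wQ_k}+\eta^2\Var_{\pi_k}(\wQ_k).
\]
The left-hand sides sum to $\log\big(A^{-1}\sum_ae^{-\eta\sum_k\wQ_k(a)}\big)\ge-L-\eta\sum_k\ip{\pi^*}{\wQ_k}$. Also $\Var_{\pi_k}(\wQ_k)\le2\Var_{\pi_k}(Q_k)+2\delta^2$ and $\eta\delta\le\theta$. It follows that
\[
r\le h:=2(1+\theta)\delta T+L/\eta+2\eta\Sigma.
\]
By Lemma~\ref{lem:var}, the function $2\eta\Sigma$ is bounded and is at most $\theta\nu Z$. So Lemma~\ref{lem:max} applies with $X=d[h]$. Letting $z\uparrow Z(q)$ there shows that $d(q)Z(q)\le X$ for each $q$. Hence $d[2\eta\Sigma]\le\theta X\sum_q\nu(q)\le\theta X$, and
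\[
(1-\theta)X\le2(1+\theta)\,d[\delta]\,T+\frac L\theta\Big(d[\delta]+\frac4{\bJ}\,d[W^2/\nu]\Big).
\]
The regret on this path is at most $X$. Taking expectations completes the proof.
\end{proof}

\end{document}
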